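# A Depth-First Approach to CPT Construction for OWL Taxonomies

Claude

*Autonomous unpublished manuscript*

**Abstract--** Ding, Peng and Pan translate an OWL taxonomy into a Bayesian network and fit its conditional probability tables (CPTs) one at a time by a procedure called D-IPFP. They state that, on consistent and complete input, it converges to the I-projection of the initial distribution. We show that this is false in general and prove two theorems in its place. First, under single inheritance, arbitrary Boolean axioms and a consistent probability for each class given its parent, the unchanged procedure converges to the I-projection if it visits the classes in depth-first post-order. With one further update rule and linearly many auxiliary classes, the same conclusion holds for every taxonomy and every consistent finite set of conditional probabilities between Boolean class expressions, complete or not. Each step still rewrites a single CPT, and we give convergence rates. Second, for consistent probabilities conditioned on all parents, we determine exactly which hierarchies and cyclic orders make the original procedure correct whatever axioms and isolated unannotated classes are added.

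**Index Terms--** Bayesian Networks, Convergence, I-projection, IPFP, Ontology.

## I. INTRODUCTION AND MOTIVATION

The framework of Ding, Peng and Pan [1] represents the classes of an ontology by nodes of a Bayesian network (BN) and enforces its logical axioms by conditioning on control nodes. The designer's probabilities must hold after this conditioning, so they cannot simply be copied into the CPTs. The main theorem of [1] asserts that D-IPFP finds the right CPTs: for consistent and complete input, the conditioned distribution converges to the I-projection of its initial value on the constraints.

The proof in [1] views each step as a projection on a derived constraint. That constraint changes from step to step, whereas the classical convergence argument [2] needs one distribution satisfying all the constraints used. The gap cannot be closed. Section V gives an ontology for which no suitable CPTs exist, and another for which they exist but D-IPFP oscillates forever.

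This paper recovers the conclusion, extends it, and locates the limits of the original procedure.

- Theorem 1 shows that on a forest, a post-order cycle of single-table updates is *exactly* a cycle of I-projections. With the translation of Section III, this gives convergence to the I-projection for every taxonomy and every consistent input. Completeness is not needed, and constraints may have the general form $P(F\mid H)=r$. Both extensions were left open in [1].
- Corollary 1 answers the existence and uniqueness questions of [1] for forests with complete, consistent input.
- Theorem 2 characterizes the hierarchies and orders for which the original procedure is always correct, in the sense defined in Section V.B.

We first recall the network and the procedure.

### A. The Translated Network

The classes $V_1,\dots,V_n$ are binary nodes of a directed acyclic graph (DAG), with arcs from superclasses to subclasses. Let $\pi_i$ be the parent set of $V_i$. For $x\in\{0,1\}^n$ put $a_i(x)=\prod_{j\in\pi_i}x_j$, so $a_i=1$ at a root.

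Each further axiom has a deterministic control node that is true exactly when the axiom holds. We allow any Boolean axiom. The event that all control nodes are true is $CT$. A *model* is an assignment that satisfies the axioms and has $x_i\le a_i$ for all $i$. The set $\Omega$ of models is assumed nonempty.

A class is false whenever one of its parents is false. Its CPT therefore has one free entry $\theta_i$, the probability of being true when all parents are true. Given $CT$, the classes have the distribution

$$P_\theta(x)\ \propto\ \prod_i \theta_i^{x_i}(1-\theta_i)^{a_i-x_i},\qquad x\in\Omega, \tag{1}$$

where $0^0=1$. We write $P_0$ for this distribution under the initial tables.

### B. D-IPFP

Suppose the probability of $V_i$, given some of its parents, is required to be $r$. D-IPFP computes the current value $q$ of that probability under $P_\theta$ and replaces $\theta_i$ by

$$\theta_i'=\frac{\theta_i\, r/q}{\theta_i\, r/q+(1-\theta_i)(1-r)/(1-q)}, \tag{2}$$

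with $\theta_i'=r$ if $r\in\{0,1\}$. This is rule (4) of [1]. It is applied to the constraints cyclically. For $0<r<1$ it adds $\operatorname{logit}r-\operatorname{logit}q$ to $\operatorname{logit}\theta_i$, where $\operatorname{logit}t=\log(t/(1-t))$. Logarithms are natural.

Section II describes the input, and Section III reduces every taxonomy to a forest. Section IV presents the procedure and its convergence proof. Section V treats the failures of the original procedure, and Section VI discusses related work.

## II. ENCODING PROBABILITIES AS CONSTRAINTS

An input is a list of $m$ constraints $P(F\mid H)=r$, where $F$ and $H$ are Boolean combinations of classes and $0\le r\le1$. Writing $P[g]$ for the expectation of $g$, we encode each constraint as

$$P[f]=0,\qquad f=1_{F\cap H}-r\,1_H .$$

Let $\mathcal L$ be the set of distributions on $\Omega$ satisfying all $m$ equations. Let $\Omega_+$ be the set of models at which $f=0$ for every constraint with $r\in\{0,1\}$. Such an $f$ does not change sign, so every member of $\mathcal L$ is supported on $\Omega_+$.

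**Definition 1.** The input is *consistent* if some member of $\mathcal L$ gives every conditioning event $H$ positive probability. It is *strictly consistent* if, in addition, some member of $\mathcal L$ is positive on $\Omega_+$.

**Definition 2.** A *local* constraint prescribes the probability $r_i$ of $V_i$ given all its parents. Its function is $f_i=x_i-r_ia_i$, and we call $V_i$ *annotated*. An input is *complete* if it consists of one local constraint for each class.

Tables are *admissible* if $0<\theta_i<1$ for all $i$, except that $\theta_i=r_i$ is allowed when $r_i\in\{0,1\}$. For admissible tables, $P_\theta$ is positive on $\Omega_+$.

## III. STRUCTURAL TRANSLATION INTO A FOREST

A hierarchy is a *forest* if every class has at most one parent. Control nodes are not restricted, so the whole BN may still be densely connected. Given any taxonomy, any input, and initial entries in $(0,1)$, apply the following rules.

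(T1) For each class $V_i$ with several parents, add a root $D_i$ with entry $1/2$ and a control node forcing $D_i$ to be the intersection of those parents. Replace the arcs into $V_i$ by the arc $D_i\to V_i$, and keep the entry $\theta_i$.

(T2) For each constraint $P(F\mid H)=r$ that is not local, or that is a further local constraint at an already annotated class, add a root $H'$ with entry $2/3$ and a child $F'$ of $H'$ with entry $1/2$. Add control nodes forcing $H'=H$ and $F'=F\cap H$. Replace the constraint by $P(F'\mid H')=r$.

**Proposition 1.** The result is a forest with at most $n+2m$ new classes, and its $m$ constraints are local and sit at distinct classes. Forgetting the new classes is a bijection of models that preserves $P_0$ and every constraint function.

*Proof.* The old classes determine the new ones. Under (T1), the value of $D_i$ is the old $a_i$. Thus the factor of $V_i$ in (1) and its local constraint are unchanged, and $D_i$ contributes the constant $1/2$. Under (T2), the new pair contributes $1/3$ when $H'$ is false and $(2/3)(1/2)=1/3$ when it is true. Also $x_{F'}-rx_{H'}=1_{F\cap H}-r1_H$. □

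A long Boolean expression can be split among small control nodes by also naming its subexpressions as roots with entry $1/2$.

## IV. CONSTRUCTING THE CPTS

Throughout this section the hierarchy is a forest. The input is consistent and consists of $m$ local constraints at distinct classes, and the initial tables are admissible.

### A. Preliminaries on I-projections

The I-divergence is $I(P\|P')=\sum_xP(x)\log(P(x)/P'(x))$. The *I-projection* $P^*$ is the unique minimizer of $I(P\|P_0)$ over $P\in\mathcal L$. The facts in this subsection are classical [2], [3]. We include the short arguments.

Let $P$ be a distribution on $\Omega$ that is positive on $\Omega_+$, and let $V_i$ be annotated. By consistency, $q=P[x_i]/P[a_i]$ is defined, and $0<q<1$ if $0<r_i<1$. Put

$$\Pi_iP=\frac{Pg}{P[g]},\qquad 
g=\begin{cases}\exp\big((\operatorname{logit}r_i-\operatorname{logit}q)f_i\big),&0<r_i<1,\\ 1_{\{f_i=0\}},&r_i\in\{0,1\}.\end{cases} \tag{3}$$

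Then $\Pi_iP$ is positive on $\Omega_+$ and satisfies the constraint at $V_i$. For every $P'\in\mathcal L$,

$$I(P'\|P)-I(P'\|\Pi_iP)=I(\Pi_iP\|P), \tag{4}$$

because both sides equal $-\log P[g]$. The distribution $\Pi_iP$ is the I-projection of $P$ on this one constraint.

Let $W$ be the space of functions on $\Omega_+$ spanned by $1$ and the $f_i$.

**Lemma 1.** Let $P_1,P_2,\dots$ be distributions supported on $\Omega_+$ and equal there to $P_0e^{h_k}$, with $h_k\in W$. If $P_k[f_i]\to0$ for every constraint, then $P_k\to P^*$.

*Proof.* The number $c_k=P'[h_k]=I(P'\|P_0)-I(P'\|P_k)$ is the same for all $P'\in\mathcal L$. Taking $P'=P^*$ gives $c_k\le I(P^*\|P_0)$. Any subsequential limit $\bar P$ lies in $\mathcal L$, and taking $P'=\bar P$ gives $c_k\to I(\bar P\|P_0)$ along the subsequence. Hence $\bar P=P^*$. □

### B. The Depth-First Procedure

A *post-order* is a list of the classes in which each class and its descendants form a consecutive block ending with that class. One *cycle* visits the classes in a post-order, which may differ from cycle to cycle.

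A visit to $V_i$ changes only $\theta_i$ and passes one number $\kappa_i$ to the parent. Let $s_i$ be the sum of the numbers received from the children of $V_i$ in the current cycle. Let $d(r\|t)$ denote the I-divergence between Bernoulli distributions with means $r$ and $t$.

If $V_i$ is annotated, compute $\theta_i'$ by the D-IPFP rule (2) and send

$$\kappa_i=r_is_i+d(r_i\|\theta_i')-d(r_i\|\theta_i). \tag{5}$$

If $V_i$ is not annotated, put

$$\theta_i'=\frac{\theta_ie^{s_i}}{1-\theta_i+\theta_ie^{s_i}},\qquad \kappa_i=\log(1-\theta_i+\theta_ie^{s_i}). \tag{6}$$

The tables remain admissible, so all steps are defined. The numbers $\kappa_i$ affect only the tables of unannotated classes. On complete input they can be omitted, and the procedure is D-IPFP itself.

Let $P_k$ be the distribution (1) after $k$ cycles. Put $I_k=I(P^*\|P_k)$ and $\rho_k=\max_i|P_k[f_i]|$.

**Theorem 1.** For a forest with arbitrary axioms, consistent local constraints at $m$ distinct classes, and admissible initial tables, the following hold.

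1. $P_k$ is obtained from $P_{k-1}$ by applying the $m$ projections $\Pi_i$ in the order of the cycle.
2. The distributions after all steps, including those inside cycles, converge to $P^*$. Each constrained conditional probability converges to its prescribed value.
3. $\sum_{k\ge1}\rho_k^2\le mI_0/2$. Thus at most $mI_0/(2\varepsilon^2)$ cycles end with $\rho_k>\varepsilon$.
4. If the input is strictly consistent, then $I_k\to0$ geometrically, and the tables converge geometrically to admissible tables $\theta^*$ with $P_{\theta^*}=P^*$.

By Proposition 1, these conclusions hold after translation for every taxonomy, every consistent input of Section II, and all initial entries in $(0,1)$. The limit is then the I-projection of the *original* $P_0$.

If the $n$ original entries all equal $1/2$, then $P_0\ge2^{-n}$ on $\Omega$, so $I_0\le n\log2$.

### C. Convergence Proof

First, we prove part 1. Alongside the actual cycle, maintain a distribution $\tilde P$ that starts at $P_{k-1}$ and is replaced by $\Pi_i\tilde P$ whenever an annotated $V_i$ is visited. Let $J$ index the non-root classes that have been visited in this cycle while their parent has not. We claim that at all times

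$$\tilde P\ \propto\ P_\theta\,\exp\Big(\sum_{j\in J}\kappa_ja_j\Big). \tag{7}$$

This holds at the start, when $J$ is empty. Suppose it holds just before the visit to $V_i$, and let $j\in J$. The block of the parent of $V_j$ has begun and has not ended, so it contains $V_i$. That parent is therefore $V_i$ or a proper ancestor of $V_i$. Moreover, all children of $V_i$ belong to $J$. Hence

$$\tilde P\ \propto\ P_\theta\,e^{s_ix_i}\,\psi, \tag{8}$$

where $\psi$ collects the terms of (7) not coming from children of $V_i$. It depends only on proper ancestors of $V_i$. These are all true when $a_i=1$, so **$\psi$ is constant on the event $a_i=1$**.

We must show that after the visit, $\tilde P\propto P_{\theta'}e^{\kappa_ia_i}\psi$. This is (7) for the new $J$, since at a root $e^{\kappa_ia_i}$ is constant.

*Case 1: $V_i$ is not annotated.* Rule (6) gives $P_{\theta'}\propto P_\theta\, e^{s_ix_i-\kappa_ia_i}$. Since $\tilde P$ is unchanged, the claim follows from (8).

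*Case 2: $0<r_i<1$.* Put

$$\lambda=\operatorname{logit}r_i-\operatorname{logit}q,\qquad 
\beta=r_i\log\frac{\theta_i'}{\theta_i}+(1-r_i)\log\frac{1-\theta_i'}{1-\theta_i},$$

where $q$ is computed under $P_\theta$. Then $\beta=d(r_i\|\theta_i)-d(r_i\|\theta_i')$, so $\kappa_i=r_is_i-\beta$. By (1) and (2),

$$P_{\theta'}\propto P_\theta\,e^{\lambda f_i+\beta a_i}.$$

Because $\psi$ is constant on $a_i=1$, the conditional probability of $V_i$ under $\tilde P$ has logit $\operatorname{logit}q+s_i$. Thus (3) multiplies $\tilde P$ by $e^{(\lambda-s_i)f_i}$. Using $x_i-f_i=r_ia_i$, we obtain

$$\Pi_i\tilde P\ \propto\ P_\theta\,e^{\lambda f_i+r_is_ia_i}\psi\ \propto\ P_{\theta'}\,e^{\kappa_ia_i}\psi .$$

*Case 3: $r_i\in\{0,1\}$.* With $\beta=d(r_i\|\theta_i)$ we have $P_{\theta'}\propto P_\theta\,1_{\{f_i=0\}}e^{\beta a_i}$ and again $\kappa_i=r_is_i-\beta$. The projection multiplies (8) by $1_{\{f_i=0\}}$, and on that event $s_ix_i=r_is_ia_i$. The claim follows.

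At the end of the cycle $J$ is empty, so $P_k=\tilde P$. This proves part 1.

Second, we bound the residuals. Let $g_1,\dots,g_m$ be the divergences $I(\Pi_i\tilde P\|\tilde P)$ in cycle $k$. By (4), they sum to $I_{k-1}-I_k$. Each $f_i$ takes values in an interval of length one and has mean zero just after its own projection. By Pinsker's inequality, a step of divergence $g$ has total variation at most $\sqrt{g/2}$, so it changes this mean by at most that amount. Therefore

$$\rho_k^2\le\Big(\sum_{t=1}^m\sqrt{g_t/2}\Big)^2\le\frac m2\,(I_{k-1}-I_k). \tag{9}$$

Summation gives part 3. By (3), Lemma 1 applies to the $P_k$, so $P_k\to P^*$.

By (4), $I(P'\|P_k)\le I(P'\|P_0)<\infty$ for all $P'\in\mathcal L$. Thus $P^*$ is positive wherever some member of $\mathcal L$ is. In particular, $P^*[a_i]>0$ for each annotated class.

Third, we control the steps inside a cycle. After the first cycle, tables with $r_i\in\{0,1\}$ stay fixed, and their classes send $|\kappa_i|\le|s_i|$. Changing the logit of any other table by $t$ multiplies each weight in (1) by a factor between $e^{-|t|}$ and $e^{|t|}$.

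In Case 1 the logit change is $s_i$, and $|\kappa_i|\le|s_i|$. In Case 2 it is $\lambda$, and $|\kappa_i|\le|s_i|+|\lambda|$. Near $P^*$, the number $\lambda$ is a smooth function of the current distribution, and it vanishes at $P^*$. Induction over the finitely many steps of a cycle now shows, for large $k$, that

$$\text{every logit change in cycle }k+1\text{ is }O(\|P_k-P^*\|_1). \tag{10}$$

Together with $P_k\to P^*$ and $P^*[a_i]>0$, this proves part 2.

Finally, assume strict consistency. Then $P^*$ is positive on $\Omega_+$, and the $P_k$ are bounded away from zero there. Since $W$ is closed, $h=\log(P_k/P^*)$ belongs to $W$ for $k\ge1$. Using a fixed basis of $W$ chosen from $1$ and the $f_i$, write $h=c+\sum_i\mu_if_i$. Then

$$\sum_i|\mu_i|\le C_1\|h\|_\infty\le C_2\|P_k-P^*\|_1\le C_3\sqrt{I_k},$$

with constants independent of $k$. Consequently

$$I_k\le I_k+I(P_k\|P^*)=P_k[h]-P^*[h]=\sum_i\mu_iP_k[f_i]\le C_3\sqrt{I_k}\,\rho_k .$$

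By (9), $I_k\le C(I_{k-1}-I_k)$ with $C=mC_3^2/2$. Hence $I_k\le\frac{C}{C+1}I_{k-1}$. By Pinsker's inequality and (10), the logit changes also decay geometrically. The logits of the tables not fixed at 0 or 1 therefore have finite limits, which proves part 4. □

**Corollary 1.** On a forest with complete, consistent input, D-IPFP in post-order converges to the member of $\mathcal L$ of maximum entropy, for all admissible initial tables. Tables of the form (1) that have exactly the prescribed conditional probabilities exist if and only if the input is strictly consistent. All such tables give the same distribution.

*Proof.* Since $x_i=f_i+r_ia_i$, induction from the roots shows that $W$ contains every affine function of $x$. On a forest, $\log P_0$ is affine on $\Omega_+$. So $P[\log P_0]$ is constant on $\mathcal L$, and minimizing $I(P\|P_0)$ means maximizing entropy.

Strict consistency gives tables by part 4. Conversely, suppose $P_\theta$ has the prescribed conditional probabilities. Then $\theta_i\in\{0,1\}$ forces $r_i=\theta_i$, so $\theta$ is admissible and $P_\theta$ is positive on $\Omega_+$. As $P_\theta$ is its own I-projection, it is the member of maximum entropy. □

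### D. An Example

Auxiliary classes can often be avoided. Suppose each class has exactly one probability, conditioned on at most one parent. Keep only the arc from that parent, and enforce the other subclass relations by control nodes. This gives a forest with complete input, to which Corollary 1 applies if the input is consistent.

If every class with several parents was defined as their intersection, then $a_i=x_i$ at those classes. The original $\log P_0$ is then affine, so the limit is also the I-projection of the original $P_0$.

The example of [1] is of this kind. Keep Man and Woman under Human, and use the order Male, Female, Man, Woman, Human, Animal. The input gives probabilities $0.049$, $0.051$, $0.451$, $0.429$ and $0.02$ to men, women, other males, other females and the remaining animals. It is strictly consistent, so D-IPFP converges geometrically. The entries of Male and Female tend to $451/471$ and $429/449$.

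## V. WHEN THE ORIGINAL PROCEDURE IS CORRECT

### A. Two Counterexamples

The word "complete" is not defined in [1]. In both examples below, every class has one probability of a form allowed there, and the input determines a unique joint distribution. Only the OWL constructors of [1] are used.

**Example 1 (no tables exist).** Let $C=A\cap B$, with $P(A)=P(B)=1/2$ and $P(C\mid A)=0.9$. The four models must have probabilities $0.45,0.05,0.05,0.45$, so the odds ratio of $A$ and $B$ is $81$. In the network of [1], formula (1) gives the odds ratio $\theta_C\le1$.

The second example rests on the following system. There are three classes $A,B,C$, one arc $A\to B$, and axioms forcing $B\subseteq C\subseteq A$. The weight (1) of the model with $B$ true is multiplied by a constant $\epsilon\in(0,10^{-4})$. The input is

$$P(A)=\tfrac1{11},\qquad P(B\mid A)=\tfrac1{10001},\qquad P(C)=\tfrac1{1001}. \tag{11}$$

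These probabilities have odds $10^{-1}$, $10^{-4}$ and $10^{-3}$. The input is strictly consistent, since $0<P(B)<P(C)<P(A)<1$.

**Lemma 2.** In this system, for a nonempty open set of initial tables, D-IPFP in the order $A,B,C$ does not converge. At the ends of successive cycles, the odds of $C$ given $A$ are alternately above $1.6$ and below $0.002$.

*Proof.* Write $o(t)=t/(1-t)$. The regions outside $A$, in $A\setminus C$, in $C\setminus B$ and in $B$ have weights $1:u:u\gamma:u\gamma y$, where

$$\gamma=o(\theta_C),\qquad y=\epsilon\,o(\theta_B),\qquad u=o(\theta_A)\frac{\epsilon}{\epsilon+y}.$$

The odds of $C$ given $A$ are $w=\gamma(1+y)$. Each step fits its own constraint exactly:

- The step at $A$ sets $u=10^{-1}/(1+w)$.
- The step at $B$ sets $y'=10^{-4}(1+1/\gamma)$ and changes $u$ to $u'=u(\epsilon+y)/(\epsilon+y')$.
- The step at $C$ sets $w'=10^{-3}(1+1/u')$.

With $z=10^4y$ and $\eta=10^4\epsilon\in(0,1)$, one cycle is therefore

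$$z'=1+\frac{1+10^{-4}z}{w},\qquad w'=10^{-3}+10^{-2}(1+w)\frac{\eta+z'}{\eta+z}. \tag{12}$$

Consider the open boxes

$$U=\{0.001<w<0.002,\ 1<z<2\},\qquad U'=\{1.6<w<11,\ 501<z<1002\}.$$

On $U$ we get $501<z'<1002$. The last fraction in (12) then lies between $167$ and $1002$, so $1.6<w'<11$.

On $U'$ we get $1<z'<1+1.11/1.6<2$ and

$$0.001<w'<0.001+0.01\cdot12\cdot3/501<0.002.$$

So a cycle maps $U$ into $U'$ and $U'$ into $U$. Every point of $U$ is attained by tables in $(0,1)$. □

**Example 2 (tables exist, but D-IPFP oscillates).** Take the arc $A\to B$ and a root $C$. Add complements $\bar A$ and $\bar C$. Declare $C$ disjoint from $\bar A$, and $B$ disjoint from $\bar C$. Let $B$ be the union of two disjoint subclasses $E_1,E_2$. Use (11), the complementary probabilities for $\bar A$ and $\bar C$, and $P(E_1\mid B)=P(E_2\mid B)=1/2$. This is a forest with complete, strictly consistent input.

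Run D-IPFP in the top-down order

$$\bar A,\ A,\ B,\ E_1,\ E_2,\ C,\ \bar C.$$

A class and its complement act as one root whose odds are the ratio of their odds. The first of their two steps fits both constraints, and the second changes nothing. The first step at $E_1$ sets $\theta_{E_1}=\theta_{E_2}$, after which both stay fixed. Summing out $E_1,E_2$ then multiplies the weight of $B$ by $\epsilon=2\theta_{E_2}(1-\theta_{E_2})$.

Starting with $\theta_{E_1}=\theta_{E_2}=10^{-5}$ and $(w,z)\in U$ gives the oscillation of Lemma 2. By continuity, all nearby initial tables are in $U$ after two cycles, with $\epsilon<10^{-4}$, so they oscillate too. The reversed list is a post-order, and with it the same procedure converges geometrically from every admissible start.

### B. A Classification

Let $T$ be a hierarchy with no arc implied by transitivity. Removing such arcs does not alter (1). Let $\sigma$ be a list of the classes of $T$, repeated cyclically. Two classes are *comparable* if they are equal or one is an ancestor of the other.

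**Definition 3.** A *test* for $T$ consists of any additional isolated unannotated classes, any axioms, a consistent input with one local constraint at each class of $T$, and initial entries in $(0,1)$. The pair $(T,\sigma)$ is *safe* if, in every test, applying (2) in the order $\sigma$ makes $P_\theta$ converge to the I-projection of $P_0$.

**Definition 4.** The order $\sigma$ is *nested* if, for every class $B$ and every proper ancestor $A$ of $B$, no class incomparable with $A$ is visited between a visit to $B$ and the next visit to $A$.

**Theorem 2.** The pair $(T,\sigma)$ is safe if and only if $T$ is a forest and $\sigma$ is nested. If $T$ is not a forest, there is a test without axioms or additional classes in which no tables represent the I-projection.

### C. Proof of the Classification

First, suppose $T$ is not a forest. Choose a class $V_c$ with several parents, none of whose proper ancestors has several parents. Let $N$ be its set of proper ancestors, and let $V_u,V_v$ be two of its parents. Neither has a descendant in $N$, because $T$ has no transitive arcs.

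Prescribe $r_i=1/2$ everywhere. Take all initial entries equal to $1/2$, except for $\theta_c=1/4$. Without axioms, the only tables satisfying the input have all entries $1/2$. Call their distribution $R$.

Consider the four assignments of $N$ in which all classes other than $V_u,V_v$ are true. In the marginal of $R$ on $N$, remove mass $\delta$ from each of $(x_u,x_v)=(1,1),(0,0)$, and add $\delta$ to each of $(1,0),(0,1)$. Generate the classes outside $N$ by the tables of $R$, and call the result $R_\delta$.

The one-class marginals on $N$ are unchanged, and each class in $N$ has at most one parent. So the constraints on $N$ still hold, and the others hold by construction. Also $R_\delta[a_c]=R[a_c]-\delta$. Hence

$$I(R_\delta\|P_0)=I(R_\delta\|R)+\big(R[a_c]-\delta\big)\,d(\tfrac12\|\tfrac14).$$

The first term is $O(\delta^2)$, so $I(R_\delta\|P_0)<I(R\|P_0)$ for small $\delta>0$. Thus $R$ is not the I-projection.

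Second, suppose $T$ is a forest and $\sigma$ is not nested. Then there are classes in cyclic order $A,B,C$, with $B$ a proper descendant of $A$ and $C$ incomparable with $A$. Give them the local probabilities (11), and give every other class of $T$ probability $1$.

Add isolated complements $\bar A,\bar C$ with entries $1/2$, and impose the two disjointness axioms involving them in Example 2. Add an isolated class with entry $1-10^{-5}$ that is disjoint from $B$. Summing it out multiplies the weight of $B$ by $\epsilon=10^{-5}$.

Once the other tables of $T$ equal $1$, each of their classes coincides with its parent, or is always true if it is a root. What remains is the system of Lemma 2. In particular, the input is consistent.

Start $A,B,C$ at the values that an oscillating run takes at the point where $\sigma$ begins. If the other tables of $T$ start at $1$, then $(w,z)\in U$ after some visit to $C$ beyond the first cycle. If they start slightly below $1$, they become $1$ in the first cycle, and by continuity $(w,z)$ is still in $U$ after that visit. The run oscillates, so the pair is not safe.

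Finally, suppose $T$ is a forest and $\sigma$ is nested. Call the set of classes comparable with every class of $T$ the *trunk*. It is empty or a chain starting at the root, and every other class descends from all its members. Let $T'$ be the rest of $T$.

We claim that $\sigma$, restricted to $T'$, is a rotation of a post-order. Fix $A\in T'$. Walk backwards from $A$ in the restricted cycle, stopping before the first class incomparable with $A$. By nestedness, the walk passes every descendant of $A$.

The walk passes no proper ancestor $A'\in T'$ of $A$. Indeed, a class incomparable with $A'$ is also incomparable with $A$, so it lies outside the walk. If $A'$ were passed, that class would be visited between $A$ and the next visit to $A'$. Thus each subtree of $T'$ is a cyclic interval ending at its top class. Cutting the cycle just after a root of $T'$ gives a post-order.

Suppose $T'$ is nonempty, and condition on all trunk classes being true. Steps at the trunk leave this conditional distribution unchanged, and steps at $T'$ depend only on it and on the tables of $T'$. The conditioned input is consistent. Rule (6) would leave the isolated classes unchanged. So Theorem 1 applies after an initial partial cycle. The conditional probabilities of the classes of $T'$ tend to their targets, and their logit changes tend to zero.

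Now treat the trunk from the bottom up. A constraint with $r_i\in\{0,1\}$ holds permanently after its first visit. Any other trunk constraint holds exactly after each visit, and steps at proper ancestors do not disturb it. A logit change $t$ at a descendant moves the logit of its conditional probability by at most $2|t|$. By induction, that probability tends to its target, and its own logit changes tend to zero.

Hence $P_\theta[f_i]\to0$ for every constraint. After the first cycle, $P_\theta$ is supported on $\Omega_+$. There $\log(P_\theta/P_0)$ is affine in the variables of $T$, so it belongs to $W$, as in Corollary 1. Lemma 1 gives $P_\theta\to P^*$. □

## VI. CONCLUSION, RELATED WORK AND DISCUSSION

On consistent input, the I-projection can be reached for every taxonomy by rewriting one CPT at a time, provided the hierarchy is first made a forest and is traversed in post-order. The normalization in (2) introduces an error. In a post-order this error is invisible to later steps until the parent is visited, where it is absorbed or passed upward.

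The closest later work is that of Peng and Ding [4]. Their D-IPFP theorem concerns one constraint and no control nodes. They observe that an I-projection need not respect the DAG, so that the limit of D-IPFP need not be the I-projection. Our obstruction for multiple inheritance is a form of this phenomenon for local constraints. They also suggest fitting ancestors before descendants, which is the order that fails in Example 2. Their E-IPFP, studied further in [5], operates on the joint distribution. Wiegerinck and Heskes [6] give different table updates that increase a conditional likelihood. We know of no earlier valid proof that (2) reaches the I-projection in the presence of both subclass arcs and control nodes, and of no earlier classification of its orders.

Several ingredients come from elsewhere.

- Convergence of cyclic I-projections is due to Csiszár [2], and conditional constraints are treated by Cramer [3]. Geometric convergence is familiar from coordinate descent [7]. Our estimates after part 1 of Theorem 1 follow these standard lines.
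- Without control nodes, (1) is the conjunctive Bayesian network of [8].
- Adding nodes to carry factors or uncertain evidence is established practice [9]–[11]. Section III adapts it to deterministic control nodes.
- Rule (6) is a form of weight pushing [12]. The mixture of averages and log-sums in (5) and (6) resembles the recursion of [13].
- The boxes in Lemma 2 were suggested by the difference equation studied in [14].

The new contributions are the exact identity between a post-order cycle and a cycle of I-projections, its consequences for CPT construction, the oscillating example, and Theorem 2.

Some limits remain. Our bounds count cycles, and each use of (2) requires exact inference, as in [1]. The constant in the geometric rate depends on the instance. A bound on $\rho_k$ controls a conditional probability only after division by the probability of its condition. The necessity of nestedness uses additional isolated classes and probabilities equal to $1$, as Definition 3 permits. Inconsistent input is not treated.
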